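\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\begin{document}

\title[The center of a truncated convex surface]{Identifying and estimating the center of a truncated convex surface of unknown shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe independent copies of $X=\mu+WY$ in $\R^d$, $d\ge2$, where $Y$ lies on the boundary of a convex body and $W$ is an independent positive noise. The body, the law of $Y$ and the law of $W$ are all unknown, and $X$ is assumed to have a density. We prove that the law of $X$ determines $\mu$, unless $W$ follows a power law or all the observed tangent hyperplanes pass through one point. Whenever two centers exist, one of the two noises is a multiple of a Beta variable. If $W$ does not follow a power law and the observed tangent hyperplanes have no common point, finite or at infinity, we construct a consistent estimator of $\mu$. Suppose moreover that $d\le4$, and that either $W$ is outside a Pearson family or the support of the observed directions contains no antipodal pair. Then a corrected estimator is asymptotically normal at rate $\sqrt n$. No smoothness, moment or small-noise condition is used.
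\end{abstract}

\medskip
\noindent\textbf{Keywords.} Shape fitting, Truncated surface, Identifiability, Beta distribution, Asymptotic properties.

\section{Introduction}

A depth sensor records one side of an object, with errors. To locate the object, one usually chooses a simple shape, such as a sphere, and fits it to the recorded points. The center is then read from the curvature of the visible patch, so the answer depends on the shape that was chosen.

Building on Brazey and Portier \cite{BP}, Godichon-Baggioni and Portier \cite{GP} studied the model
\begin{equation}\label{sphere}
X=\mu+r\,W\,U_\Omega ,
\end{equation}
where $U_\Omega$ is uniform on a subset $\Omega$ of the unit sphere and $W$ is an independent positive variable. They estimate $(\mu,r)$ with an averaged projected Robbins--Monro algorithm and prove a central limit theorem. The algorithm must be confined to a small neighborhood of the true parameter, and the noise must be small compared with the size of $\Omega$. On a half-sphere of $\R^3$, for instance, they verify their Hessian condition when $\E[W]\E[1/W]<12/11$.

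The distinctive feature of \eqref{sphere} is that the noise acts by dilation about $\mu$. We show that this feature alone locates $\mu$, so that the surface need not be a sphere or have any known form. We consider
\begin{equation}\label{model}
X=\mu+W\,Y ,
\end{equation}
where $Y$ has an unknown law on the boundary of an unknown convex body, and $W$ is independent of $Y$ with an unknown law. The visible patch may be arbitrarily small. Without noise, such a patch would not determine a center. Heuristically, the noise helps because the thickness of the cloud at a point is proportional to the distance from $\mu$ to the tangent hyperplane at that point.

Our main result, Theorem \ref{thmid}, assumes only that $X$ has a density. It states that $\mu$ is unique unless $W$ follows a power law or the observed tangent hyperplanes all pass through one point. Both exceptions occur. We then estimate $\mu$ without any prior localization. Under the nondegeneracy assumptions of Section \ref{secframe}, the estimator is consistent in every dimension, and a corrected version is asymptotically normal at rate $\sqrt n$ for $d\le4$. These assumptions hold for the two noise models of \cite{GP} on every strictly convex surface, whatever the truncation and the dispersion.

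The closest earlier works concern star-shaped, or $v$-spherical, distributions \cite{FOS,KTK}, whose density is a function of a gauge of $x-\mu$. Kamiya \cite{Kamiya} estimates the contour when the center is known. Xu and Samworth \cite[Proposition 2]{XS} prove that a log-concave density of this kind has a unique center unless it is uniform. In these models the shape determines the law of the direction, the whole surface is seen, and the level sets of the density display the center. This is no longer so in \eqref{model}, which is a translate of a decomposable distribution in the sense of \cite[Definition 3.1]{KTK}. For additive noise of unknown law around a sphere, see \cite{CG}.

Theorem \ref{thmid} is also a characterization by independence, in the tradition of Lukacs \cite{Lukacs} and Darroch and Ratcliff \cite{DR}. Here the variables that are independent are themselves unknown functions of $X$. The resulting functional equation is related to that of reversible location-scale noise models, for which a necessary differential equation is known in the smooth case \cite{Immer}. We regularize it by integration, a classical device \cite{Jarai}, and then solve it by convex geometry and regular variation. Our estimators use two standard ideas: minimum distance from independence \cite{Manski,BW}, and a one-step correction based on orthogonal moments \cite{Cher}.

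Section \ref{secframe} gives the framework and Section \ref{secid} the uniqueness theorem. The estimators are defined in Section \ref{secest} and studied in Section \ref{secconv}. Section \ref{secex} shows what happens when the assumptions fail. The proofs are in the Appendix.

\section{Framework and assumptions}\label{secframe}

Let $d\ge2$, let $\Sp$ be the unit sphere of $\R^d$, and put $u(x)=x/\|x\|$. A \emph{gauge} is a convex, positively homogeneous function $M$ on $\R^d$ that is positive away from $0$. It describes the convex body $\{M\le1\}$, which need not be symmetric. A pair $(z,M)$ is a \emph{representation} of $X$ if $M(X-z)$ and $u(X-z)$ are independent, and $z$ is then called a \emph{center}.

Model \eqref{model} says that $X$ has a representation $(\mu,N)$. We write
\[
W=N(X-\mu),\qquad Y=(X-\mu)/W,\qquad U=u(X-\mu),\qquad T=\log W .
\]
We use the following assumptions.

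\begin{itemize}
\item \textbf{Assumption [A1].} The vector $X$ has a Lebesgue density.
\end{itemize}

Under [A1], $W$ has a density $q$, and $N$ is almost surely differentiable at $Y$.

\begin{itemize}
\item \textbf{Assumption [A2].} The covariance matrix of $\nabla N(Y)$ is invertible.
\item \textbf{Assumption [A3].} The variable $W$ does not follow a \emph{power law}: there are no $\kappa,w_0>0$ such that $\Prob[W\le w]=(w/w_0)^\kappa$ on $[0,w_0]$.
\end{itemize}

The tangent hyperplane at $Y$ is $\{x:\langle\nabla N(Y),x\rangle=1\}$. Thus [A2] means that the observed tangent hyperplanes have no common point, finite or at infinity. It excludes patches of cones and cylinders.

\begin{rem}
If the body is strictly convex, [A1] implies [A2]. Indeed, $N$ is then strictly convex on every line that avoids $0$. So $\langle e,\nabla N\rangle$ takes a given value at most once on each such line parallel to $e\neq0$, and Fubini's theorem applies.
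\end{rem}

We say that $W$ is \emph{of Pearson type} if, for some $(c_0,\dots,c_3)\neq0$,
\begin{equation}\label{pearson}
\bigl((c_0w+c_1)\,q\bigr)'=(c_2+c_3/w)\,q
\end{equation}
in the sense of distributions on $(0,\infty)$. The Gamma, inverse Gamma and Beta laws are examples. The last assumption is used only for rates of convergence.

\begin{itemize}
\item \textbf{Assumption [A4].} Either $W$ is not of Pearson type, or the support of $U$ contains no pair of antipodal points.
\end{itemize}

\begin{ex}
Let $W$ be uniform on $[1-\delta,1+\delta]$, with any $0<\delta<1$. Its density has two jumps, while a solution of \eqref{pearson} has at most one singular point. So [A3] and [A4] hold.
\end{ex}

\begin{ex}
Let $q(w)$ be proportional to $w^{d-1}\exp(-(w-1)^2/2\sigma^2)$, with any $\sigma>0$. Then $q'/q$ is unbounded at infinity, which \eqref{pearson} forbids. So [A3] and [A4] hold.
\end{ex}

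These are the two noise models of \cite{GP}.

\section{Uniqueness of the center}\label{secid}

\begin{thm}\label{thmid}
Assume [A1], and let $(\mu,N)$ and $(z,M)$ be two representations of $X$. If $z\neq\mu$, then both of the following hold.
\begin{enumerate}
\item[(a)] Either $W$ follows a power law, or
\[
\langle\nabla N(Y),z-\mu\rangle=N(z-\mu)\quad\text{almost surely.}
\]
\item[(b)] At least one of $N(X-\mu)$ and $M(X-z)$ is a constant multiple of a Beta variable.
\end{enumerate}
In particular, under [A1] to [A3], every representation $(z,M)$ has $z=\mu$, and $M/N$ is constant on the support of $U$.
\end{thm}

The proof is given in Appendix \ref{appA}. Note that nothing is assumed about the competing representation $(z,M)$. Under [A1] to [A3], the law of $X$ thus determines the center, and it determines the visible surface and the noise up to the unavoidable exchange of a scale factor between $W$ and $Y$.

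\section{The estimators}\label{secest}

Let $X_1,X_2,\dots$ be independent with the law $P$ of $X$, and let $P_n$ be their empirical measure. We write $Q[f]$ for $\int f\,dQ$. For a pair $\theta=(z,M)$, put
\[
V_\theta(x)=\log M(x-z),\qquad U_\theta(x)=u(x-z),\qquad
|\theta|=\|z\|+\max_\Sp M+\frac1{\min_\Sp M}.
\]

\subsection{The minimum dependence estimator}

Let $\omega_\tau(t)=\exp(-t^2+\tau t)$ for $\tau\in[0,1]$. For a function $h$ on $\Sp$, define the weighted mean
\[
m_Q(\theta,\tau,h)=\frac{Q[\omega_\tau(V_\theta)\,h(U_\theta)]}{Q[\omega_\tau(V_\theta)]},
\]
where the integrands are set to $0$ at $x=z$. If $\theta$ is a representation, $m_P(\theta,\tau,h)$ does not depend on $\tau$.

Let $\mathcal C$ be the set of restrictions to $\Sp$ of convex, positively homogeneous, $1$-Lipschitz functions. We measure dependence by
\[
D_Q(\theta)=\sup_{\tau\in[0,1]}\ \sup_{h\in\mathcal C-\mathcal C,\ h\neq0}
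\frac{|m_Q(\theta,\tau,h)-m_Q(\theta,0,h)|}{\|h\|_\infty^{1/5}} .
\]
The denominator makes the criterion more sensitive to small errors in the shape.

Put $v_n=n^{-1/2}$ if $d\le4$, and $v_n=n^{-1/(d+2)}$ otherwise. Let $\wh\theta_n=(\wh\mu_n,\wh N_n)$ be a measurable choice such that
\begin{equation}\label{est}
D_{P_n}(\wh\theta_n)+v_n|\wh\theta_n|\le\inf_\theta\bigl\{D_{P_n}(\theta)+v_n|\theta|\bigr\}+v_n .
\end{equation}
The infimum is over all points $z$ and all gauges $M$. By continuity, the choice can be made in a fixed countable dense set.

\subsection{The corrected estimator}\label{seccorr}

Let $d\le4$. Multiply $\wh N_n$ by the constant for which $P_n[\arctan V_{\wh\theta_n}]=0$, and keep the same notation. For $v$ in the unit ball $\mathbb B$, let $\chi_v(u)=e^{\langle v,u\rangle}$. Define an element of $\mathcal H=L^2([0,1]\times\mathbb B)$ by
\[
\Psi_Q(\theta)(\tau,v)=Q[\omega_\tau(V_\theta)]\,\bigl(m_Q(\theta,\tau,\chi_v)-m_Q(\theta,0,\chi_v)\bigr).
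\]
Let $\wh\Pi$ be the orthogonal projection, acting on the variable $\tau$, onto the orthogonal complement of the two functions
\[
\tau\mapsto P_n[\omega_\tau(V_{\wh\theta_n})],\qquad \tau\mapsto P_n[\omega_\tau'(V_{\wh\theta_n})].
\]
It removes the first-order effect of an error in the shape. Define a linear map $\wh J:\R^d\to\mathcal H$ on the canonical basis $(e_i)$ by
\[
\wh Je_i=-n^{1/4}\,\wh\Pi\,\Psi_{P_n}\bigl(\wh\mu_n+n^{-1/4}e_i,\wh N_n\bigr).
\]
The corrected estimator is
\begin{equation}\label{onestep}
\overline\mu_n=\wh\mu_n+(\wh J^*\wh J)^{-1}\wh J^*\,\wh\Pi\,\Psi_{P_n}(\wh\theta_n),
\end{equation}
with $\overline\mu_n=\wh\mu_n$ if $\wh J^*\wh J$ is singular.

\section{Convergence properties}\label{secconv}

The proofs of this section are given in Appendix \ref{appB}. The first theorem treats the center and the visible shape together.

\begin{thm}\label{thmrate}
Assume [A1] to [A3]. Then $\wh\mu_n\to\mu$ in probability, and the oscillation of $\log(\wh N_n/N)$ on the support of $U$ tends to $0$ in probability. If [A4] also holds, then
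\[
\|\wh\mu_n-\mu\|=O_\Prob(v_n),\qquad \Var\Bigl[\log\frac{\wh N_n(U)}{N(U)}\Bigr]=o_\Prob(v_n),
\]
where the variance is taken over $U$ with $\wh N_n$ fixed. In particular, the center is estimated at rate $\sqrt n$ when $d\le4$.
\end{thm}

To state the limit law, scale $N$ so that $\E[\arctan T]=0$. Let $\Pi$ be the orthogonal projection of $L^2([0,1])$ onto the orthogonal complement of
\[
a_0(\tau)=\E[\omega_\tau(T)],\qquad a_1(\tau)=\E[\omega_\tau'(T)].
\]
Put $k_v=\chi_v-\E[\chi_v(U)]$. Define $\psi:\R^d\to\mathcal H$ and $J:\R^d\to\mathcal H$ by
\[
\psi(x)=\Pi\bigl[(\tau,v)\mapsto\omega_\tau(\log N(x))\,k_v(u(x))\bigr],\qquad
Je=\E\bigl[\partial_e\psi(X-\mu)\bigr].
\]

\begin{thm}\label{thmclt}
Assume [A1] to [A4] and $d\le4$. Then $J$ is injective and
\[
\sqrt n\,(\overline\mu_n-\mu)\ \xrightarrow[n\to\infty]{\mathcal L}\ \mathcal N(0,\Sigma),
\]
where $\Sigma$ is the covariance matrix of $(J^*J)^{-1}J^*\psi(X-\mu)$. This matrix is positive definite.
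\end{thm}

\begin{rem}
In model \eqref{sphere} with $\E[W^2]<\infty$, the radius $\E\|X-\mu\|$ is then estimated at rate $\sqrt n$ by $n^{-1}\sum_{i\le n}\|X_i-\overline\mu_n\|$. This follows from the triangle inequality.
\end{rem}

\section{Some examples on the role of the assumptions}\label{secex}

\begin{ex}
Let $X$ be uniform on a convex body. Every interior point is a center, with $\Prob[W\le w]=w^d$ on $[0,1]$. So [A3] cannot be removed, even for a ball.
\end{ex}

\begin{ex}
Let $X$ be uniform on the part of a circular cone that lies between two hyperplanes orthogonal to its axis, away from the apex. The apex is a center, $Y$ lies on a flat disc, and $q(w)$ is proportional to $w^{d-1}$ on an interval that avoids $0$. Every interior point is also a center. So the second alternative of Theorem \ref{thmid}(a) is needed, and in (b) only one of the two variables need be Beta.
\end{ex}

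\begin{ex}
Let the barycentric coordinates $(\lambda_0,\dots,\lambda_d)$ of $X$ in a simplex follow a Dirichlet law. Then $1-\lambda_i$ is independent of the direction of $X$ seen from the $i$th vertex, so each vertex is a center. Every Beta law arises as the law of $1-\lambda_0$. Hence the Beta family in Theorem \ref{thmid}(b) cannot be reduced.
\end{ex}

When [A4] fails, the center can be unique and still be hard to estimate.

\begin{prop}\label{proplow}
Let $d\ge3$. There are $c>0$ and two sequences of laws satisfying [A1] to [A3], with a spherical surface and Gamma noise, that have the following properties. Both converge to the density proportional to $e^{-\|x\|}$. At index $n$, their centers are at distance $cn^{-1/4}$, and the laws of the two $n$-samples are at total variation distance at most $1/2$.
\end{prop}

Thus no estimator has a rate better than $n^{-1/4}$ uniformly near this density.

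\section{Conclusion}

For a cloud with a density, radial noise identifies the center of an unknown convex surface from any patch, apart from power-law noise and conical patches. Under [A1] to [A4], the center can be estimated at the parametric rate in dimension at most four, as if the surface were known to be a sphere.

The convergence results hold for each fixed law, and we do not claim that $\Sigma$ is the smallest possible covariance. Unlike the algorithm of \cite{GP}, the estimator \eqref{est} requires a global nonconvex minimization. Finding a fast recursive version, and the optimal rate for $d\ge5$, remain open problems.

\appendix

\section{Proof of Theorem \ref{thmid}}\label{appA}

If $z=\mu$, then $\log W+\log(M/N)(U)$ is independent of $U$. No probability law on $\R$ is invariant under a nonzero translation, so $M/N$ is constant on the support of $U$. It remains to prove (a) and (b).

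\subsection{Reduction to a half-plane}

After a translation and a dilation, $\mu=0$ and $z=e$ is a unit vector. The density of $X$ is the product of $q(N)N^{1-d}$ and a function of the direction seen from $\mu$. It has a similar factorization about $z$. Write points as $xe+yv$, with $y>0$ and $v$ a unit vector orthogonal to $e$. Lebesgue measure becomes $y^{d-2}dx\,dy\,dv$.

For almost every $v$, both factorizations hold almost everywhere on the half-plane $H=\{(x,y):y>0\}$, and $H$ has finite mass. Fix such a $v$ for which the mass is positive, and let $F$ be the density of $X$ on $H$ multiplied by $y^{d-2}$.

The two centers are $a=(0,0)$ and $b=(1,0)$. Rays from them are labeled by
\[
s=\frac xy,\qquad t=\frac{x-1}y,\qquad\text{so that}\quad s-t=\frac1y .
\]
The gauges about $a$ and $b$ restrict to $N_1=y\,n_1(s)$ and $N_2=y\,n_2(t)$. Each $n_i$ is convex and positive on $\R$, and $n_i(s)/|s|$ has positive limits at $\pm\infty$. We obtain
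\begin{equation}\label{FE}
F=g_1(N_1)\,h_1(s)=g_2(N_2)\,h_2(t)\quad\text{a.e. on }H,\qquad 0<\int_HF<\infty,
\end{equation}
where $wg_1(w)$ and $wg_2(w)$ are the densities of $N(X-\mu)$ and $M(X-z)$. In the coordinates $(s,w)$ with $w=N_1$, we have $dx\,dy=w\,n_1(s)^{-2}dw\,ds$. So $h_1$ is locally integrable, and likewise $h_2$. The reflection $x\mapsto1-x$ exchanges the two indices.

Call the index $i$ a \emph{power} if $g_i(w)=cw^\alpha\mathbf 1_{w<w_i}$ almost everywhere. Call the index $1$ \emph{flat} if, on an open set that carries $F$, the function $N_1$ is affine with $\partial_xN_1=N_1(b)$. Define flatness of the index $2$ symmetrically.

\begin{prop}\label{planar}
Under \eqref{FE}, one of the following holds:
\begin{enumerate}
\item[(i)] both indices are powers;
\item[(ii)] one index is a power and the other is flat;
\item[(iii)] both indices are flat, and $g_i(w)=c_iw^{\alpha_i}(w_i-w)^{\beta_i}\mathbf 1_{w<w_i}$ for $i=1,2$.
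\end{enumerate}
\end{prop}

This gives (b) at once. If $W$ does not follow a power law, the index $1$ is flat in almost every half-plane of positive mass, which gives (a).

\subsection{Three tools}

A point is \emph{regular} for a function if, near that point, the function is almost everywhere zero or almost everywhere equal to a continuous positive function. Other points are \emph{singular}. On an interval of regular points, the same alternative holds throughout. We always use the continuous versions.

\begin{lem}\label{lemreg}
Let $I,J$ be compact intervals. Let $\alpha,\beta$ and $c>0$ be continuous on $I\times J$, with $\alpha(\xi,\cdot)$ and $\beta(\xi,\cdot)$ bi-Lipschitz uniformly in $\xi$. Let $A,B,\varphi,\phi$ be nonnegative integrable functions, with $\int_J\phi>0$ and
\[
\varphi(\xi)\phi(\eta)=c(\xi,\eta)\,A(\alpha(\xi,\eta))\,B(\beta(\xi,\eta))\quad\text{a.e.}
\]
Then every interior point of $I$ is regular for $\varphi$.
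\end{lem}

\begin{proof}
We may assume that $A$ and $B$ have compact support. For $G\in L^2(\R)$, the map $\xi\mapsto G\circ\alpha(\xi,\cdot)$ is continuous into $L^2(J)$. This is clear for continuous $G$, and extends by density because the composition operators are uniformly bounded. The same holds for $\beta$. Hence
\[
\Phi(\xi)=\int_J\sqrt{c\,A(\alpha)B(\beta)}\,d\eta,\qquad
\Phi_0(\xi)=\int_J\mathbf 1_{A(\alpha)>0}\,\mathbf 1_{B(\beta)>0}\,d\eta
\]
are continuous. Almost everywhere, $\Phi=\sqrt\varphi\int_J\sqrt\phi$ and $\Phi_0=\mathbf 1_{\varphi>0}\int_J\mathbf 1_{\phi>0}$. So $\Phi_0$ is constant. Since $\Phi$ and $\Phi_0$ have the same zeros, the result follows.
\end{proof}

We use two facts on regular variation \cite[Theorems 1.2.1 and 1.4.1]{BGT}. Let $\varphi$ be positive and measurable, and suppose that $\varphi(cr)/\varphi(r)$ has a finite positive limit as $r\downarrow0$ for all $c$ in some interval. Then there is an index $k$ such that the limit is $c^k$ for every $c>0$. Moreover, the convergence is locally uniform in $c$.

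\begin{lem}\label{lemrv}
Let $\varphi$ be continuous and positive on an interval $(0,r_0)$, and let $J$ be an open interval. Let $\lambda_\eps(\eta)$ and $G_\eps(\eta)$ be defined for $\eta$ in any compact subinterval of $J$ and $\eps$ small, with $\lambda_\eps(\eta)$ jointly continuous. Suppose that they converge locally uniformly, as $\eps\downarrow0$, to continuous positive functions $\lambda$ and $G$, and that $\lambda$ is strictly monotone on some subinterval. If $\varphi(\eps\lambda_\eps(\eta))/G_\eps(\eta)$ does not depend on $\eta$, then $\varphi$ is regularly varying at $0$ with some index $k$, and $G=c\lambda^k$ on $J$.
\end{lem}

\begin{proof}
Take $\eta_0,\eta_1$ inside the interval of monotonicity, and put $c=\lambda(\eta_1)/\lambda(\eta_0)$. For small $r$, the intermediate value theorem gives $\eps\to0$ with $\eps\lambda_\eps(\eta_0)=r$, and then $\eta\to\eta_1$ with $\eps\lambda_\eps(\eta)=cr$. So $\varphi(cr)/\varphi(r)\to G(\eta_1)/G(\eta_0)$. As $\eta_1$ varies, $c$ fills an interval, so $\varphi$ is regularly varying. Locally uniform convergence then gives $G(\eta)/G(\eta_0)=(\lambda(\eta)/\lambda(\eta_0))^k$ for every $\eta\in J$.
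\end{proof}

The third tool is Pexider's equation \cite{RB}: if continuous functions satisfy $f_1(\xi)+f_2(\eta)=f_3(\xi+\eta)$ on a connected open set, each is affine on the corresponding range.

\subsection{Proof of Proposition \ref{planar}}

Let $\mathcal I_i$ and $\mathcal J_i$ be the open sets of regular points where $h_i$ and $g_i$, respectively, are positive. The letter $c$ denotes positive constants.

\medskip
\noindent\textbf{Step 1: singular directions.}
Let $J_*$ be the interior of the convex hull of the essential support of $g_1$. We claim that if $s_0$ is singular for $h_1$, then $N_2$ is constant on $\{s=s_0,\ N_1\in J_*\}$.

Along the ray $s=s_0$, the function $N_2$ is convex in $w=N_1$ and tends to infinity. Suppose that some $w>0$ in the essential support of $g_1$ does not minimize it. By convexity, $N_2$ is bi-Lipschitz near this $w$, uniformly for $s$ near $s_0$. The same is true of $t=s-n_1(s)/w$. Lemma \ref{lemreg} then shows that $s_0$ is regular. So for singular $s_0$ the support lies in the interval of minimizers, which proves the claim and shows that $J_*$ is bounded.

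Let $w_0$ be the constant value of $N_2$. For $t$ in the open interval swept by this segment, we have
\begin{equation}\label{flat}
n_2(t)=w_0(s_0-t),\qquad\text{that is,}\qquad N_2=w_0\bigl(1-y(s-s_0)\bigr).
\end{equation}
Distinct values of $s_0$ give disjoint intervals. Hence $h_1$ has at most countably many singular points. The symmetric statements hold for $h_2$.

\medskip
\noindent\textbf{Step 2: behavior near a center.}
Suppose that $\mathcal J_2$ contains an interval $(0,r_0)$, that $\mathcal I_2$ contains $(-\infty,t_0)$ with $t_0\le\infty$, and that $\mathcal I_1$ contains all large $s$. Consider the points with $s=1/\eps$ and $t<t_0$. They tend to $b$ as $\eps\downarrow0$, and $N_2=\eps\,n_2(t)/(1-\eps t)$. Suppose that at these points, for some numbers $c_\eps>0$,
\[
g_1(N_1)/c_\eps\longrightarrow\ell(t)
\]
locally uniformly, with $\ell$ continuous and positive. Apply Lemma \ref{lemrv} with $\varphi=g_2$ and $G_\eps=g_1(N_1)/(c_\eps h_2(t))$. It gives an exponent $k$ such that
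\begin{equation}\label{center}
h_2(t)=c\,\ell(t)\,n_2(t)^{-k}\qquad(t<t_0).
\end{equation}
If $N_1(b)\in\mathcal J_1$, the convergence holds with $\ell=1$.

\medskip
\noindent\textbf{Step 3: the case without singular directions.}
Suppose that neither $h_1$ nor $h_2$ has a singular point. Both are then continuous and positive on $\R$. We prove (i).

Along the curve $\{N_1=w\}$, we have $y=w/n_1(s)$, $t=s-n_1(s)/w$ and
\[
\partial_sN_2=n_2(t)\,\partial_sy+y\,n_2'(t)\,\partial_st .
\]
For almost every $s$, the function $n_1$ is differentiable at $s$, and either $\partial_st=0$ or $n_2$ is differentiable at $t$. At such a point the right-hand side is continuous in $(s,w)$, because subgradients of a convex function are locally bounded and converge at points of differentiability. If $N_2$ is not constant on the curve, this derivative is nonzero at one such point. Lemma \ref{lemreg}, with continuous factor $h_2(t)/h_1(s)$ and $B=1$, then shows that $w$ is regular for $g_1$.

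So a singular level of $g_1$ or $g_2$ gives a common level curve of $N_1$ and $N_2$. There is at most one common curve $\Gamma$. Indeed, two of them would be homothetic both about $a$ and about $b$. The two ratios would be equal, by comparing the bases on the axis, and this forces the ratio $1$. On each side of $\Gamma$, the function $F$ is either zero or continuous and positive. If there is no common curve, we call all of $H$ the inside.

\smallskip
\emph{Suppose first that $F$ vanishes inside $\Gamma$.} Scale the gauges so that $\Gamma=\{N_1=1\}=\{N_2=1\}$, and let $(R,0)$ be its right endpoint, so that $R>1$. Draw a point $(x,y)$ with density proportional to $F$. Then $W_i=N_i$ has a positive density on $(1,\infty)$ and no mass elsewhere. Moreover $W_1$ is independent of $s$, and $W_2$ is independent of $t$.

For $x_0>R$ and $\eps>0$, consider the wedges $E_1=\{s>x_0/\eps\}$ and $E_2=\{t>(x_0-1)/\eps\}$. Their edges cross at $(x_0,\eps)$, so
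\[
E_1\cap\{x>x_0\}\subset E_2,\qquad E_2\cap\{x\le x_0\}\subset E_1 .
\]
Hence $\Prob[x>x_0\mid E_1]\le\Prob[x>x_0\mid E_2]$. Now $x=W_1s/n_1(s)=1+W_2t/n_2(t)$. Letting $\eps\to0$ and using independence, we get
\[
\Prob[RW_1>x_0]\le\Prob[1+(R-1)W_2>x_0].
\]
So the medians $m_i>0$ of $W_i-1$ satisfy $Rm_1\le(R-1)m_2$, and $m_1<m_2$. The reflected argument gives $m_2<m_1$, a contradiction.

\smallskip
\emph{Therefore $F$ is positive inside.} Both centers lie strictly between the endpoints of $\Gamma$, so Step 2 applies at each of them with $\ell=1$. It gives
\[
F=y^{k}G_2(N_2)=y^{k'}G_1(N_1)\quad\text{on }H,
\]
where $G_1$ and $G_2$ are continuous away from the level of $\Gamma$. Letting $y\to0$ with $0<x<1$ fixed shows that $k=k'$.

On a curve $\{N_2=w\}$ other than $\Gamma$, the function $N_1$ sweeps a nondegenerate interval, and $G_1=G_2(w)$ on that interval. The intervals for nearby values of $w$ overlap. So $G_2$ is constant on each side of $\Gamma$, and so is $G_1$. Since $y^k$ is not integrable outside any bounded set, $\Gamma$ exists and $F$ vanishes outside it. This is (i).

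\medskip
From now on we assume, by symmetry, that $h_1$ has a singular point. By Step 1, $F$ has bounded support.

\medskip
\noindent\textbf{Step 4: decomposition into cells.}
Since the singular points of $h_1$ are countable, $\mathcal I_1$ is nonempty. Each of its components has a finite endpoint, which is singular. Fix such an endpoint $s_0$, and let $w\in J_*$. Follow the curve $\{N_1=w\}$ as $s\to s_0$ within the component. By \eqref{flat},
\[
\partial_sN_2\to-\frac{w_0w}{n_1(s_0)}\neq0,\qquad
\partial_st\to1-\frac{n_1'(s_0\pm)}{w}.
\]
The second limit vanishes for at most one $w$. By Lemma \ref{lemreg}, all other points of $J_*$ are regular for $g_1$. So $g_1$ has at most three singular points.

Let $\mathcal R$ be the set of points near which $F$ is almost everywhere equal to a continuous positive function. By Fubini's theorem,
\[
\mathcal R=\{s\in\mathcal I_1,\ N_1\in\mathcal J_1\}=\{t\in\mathcal I_2,\ N_2\in\mathcal J_2\}.
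\]
We have just shown that $F=0$ almost everywhere outside $\mathcal R$. We call the components of $\mathcal R$ \emph{cells}. Each cell is a rectangle in both coordinate systems:
\[
C=\{s\in I_1,\ w_1^-<N_1<w_1^+\}=\{t\in I_2,\ w_2^-<N_2<w_2^+\},
\]
with $I_1\neq\R$. Conversely, a component of $\mathcal I_i$ and a component of $\mathcal J_i$ always define a cell.

\medskip
\noindent\textbf{Step 5: inner arcs are straight.}
If $w_i^->0$, let $A_i$ be the open arc of $\partial C$ at level $N_i=w_i^-$ over the directions $I_i$. Otherwise let $A_i$ be empty. We claim that each nonempty $A_i$ is a segment.

Suppose that $A_1$ is not. Then $C$ fails to be locally convex at some $p\in A_1$. Away from $\overline{A_2}$, the cell coincides locally in $H$ with the convex set $\{t\in I_2,\ N_2<w_2^+\}$. So $p\in\overline{A_2}$.

At each point of an inner arc, the interior angle of $C$ is at least $\pi$. At an endpoint of an inner arc that lies in $H$, it is less than $\pi$. So an endpoint of one inner arc cannot belong to the other. Hence $A_1\cap A_2$ contains $p$ and is closed in both arcs. It is also open in both, because near a common point each arc coincides with $\partial C$. Thus $A_1=A_2$. The same conclusion holds if $A_2$ is not a segment.

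Since $I_1\neq\R$, this common arc has an endpoint in $H$. There $\partial C$ continues along a ray from $a$ and also along a ray from $b$, which is impossible. This proves the claim.

Consequently, if $w_1^->0$, then $n_1$ is affine on $I_1$, and $C$ is a trapezoid whose two nonparallel sides lie on lines through $a$. If $w_2^->0$, the same holds with $b$. Since $a\neq b$, at most one of $w_1^-$ and $w_2^-$ is positive.

\medskip
\noindent\textbf{Step 6: a trapezoidal cell gives (ii).}
Suppose that some cell has $w_1^-=0<w_2^-$. The other case is symmetric.

Since $a\in\overline C$, one of the nonparallel sides lies on the axis and contains $a$. So $I_2=(-\infty,t_0)$ with $t_0$ finite, and on this interval
\[
n_2(t)=N_2(a)\,(\sigma-t)\qquad\text{for some }\sigma>t_0 .
\]
Any component of $\mathcal I_2$, paired with $(w_2^-,w_2^+)$, gives a cell of the same kind and so is unbounded below. Hence $\mathcal I_2=I_2$, and the index $2$ is flat.

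The arc $\{s\in I_1,\ N_1=w_1^+\}$ consists of the sides of the trapezoid that do not contain $a$. They include the top side, which lies on the ray $t=t_0$, and one of the two parallel sides, which we call $S$. So $n_1$ is not affine on $I_1$. By Step 5, $\mathcal J_1$ has no component other than $(0,w_1^+)$.

Put $L=x-\sigma y$. On $C$ we have
\[
N_2=N_2(a)(1-L),\qquad s-\sigma=\frac Ly,\qquad t-\sigma=\frac{L-1}y .
\]
In the open triangle with apex $a$ and base $S$, the function $N_1$ is a constant multiple of $L$. So $h_2(t)/h_1(s)$ depends only on $L$ there, that is, only on $(t-\sigma)/(s-\sigma)$. In logarithmic variables this is Pexider's equation. Since $t$ sweeps all of $I_2$ in this triangle, $h_2(t)=c(\sigma-t)^{-k}$ on $I_2$ for some $k$. Therefore $y^{-k}F$ is a function of $L$ on $C$.

Now take an interval of directions $s$ that point to the top side and avoid $\sigma$. On it, $n_1(s)=w_1^+(s-t_0)$, so $|s-\sigma|/n_1(s)$ is strictly monotone. For these $s$ and all $N_1\in(0,w_1^+)$, the product
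\[
y^{-k}F=\bigl(N_1^{-k}g_1(N_1)\bigr)\bigl(n_1(s)^kh_1(s)\bigr)
\]
depends only on $|L|=N_1\,|s-\sigma|/n_1(s)$. This is again Pexider's equation. So $g_1$ is a power function on $(0,w_1^+)$, and (ii) holds.

\medskip
\noindent\textbf{Step 7: the remaining case.}
Now every cell has $w_1^-=w_2^-=0$, so its closure contains $a$ and $b$. Then $I_1$ is unbounded above and $I_2$ is unbounded below, and there is only one cell. After scaling the gauges,
\[
C=\{s>s_0,\ N_1<1\}=\{t<t_0,\ N_2<1\},
\]
with $s_0$ finite and $t_0\le\infty$.

Let $y_1=1/n_1(s_0)$. By Step 1, $N_2$ is constant on the side $\{s=s_0,\ 0<y<y_1\}$. Its points near $a$ lie in $\partial C$ and have $t<t_0$, so the constant is $1$. At $s=s_0+\eps$, equations \eqref{FE} and \eqref{flat} give
\[
g_2(1-\eps y)\,h_2(s_0+\eps-1/y)=g_1\bigl(y\,n_1(s_0+\eps)\bigr)\,h_1(s_0+\eps).
\]
Apply Lemma \ref{lemrv} with $\varphi(r)=g_2(1-r)$ and $\lambda(y)=y$. It shows that $\varphi$ is regularly varying at $0$ with some index $\beta_2$, and that
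\begin{equation}\label{ray}
g_1(y/y_1)=c\,y^{\beta_2}\,h_2(s_0-1/y)\qquad(0<y<y_1).
\end{equation}
On this side we also have $n_2(s_0-1/y)=1/y$.

\smallskip
\emph{Suppose that $t_0$ is finite.} By symmetry, $g_1(1-r)$ is regularly varying at $0$ with some index $\beta_1$, and $N_1=1-y(t_0-t)$ for large $s$. So Step 2 applies with $c_\eps=g_1(1-\eps)$ and $\ell(t)=(t_0-t)^{\beta_1}$. Substituting \eqref{center} into \eqref{ray} gives
\[
g_1(w)=c\,w^\alpha(1-\rho w)^{\beta_1}\quad(0<w<1),\qquad \rho=(s_0-t_0)\,y_1 .
\]
The side lies in $\{t\le t_0\}$, so $\rho\le1$. Equality holds exactly when the sides issuing from $a$ and $b$ meet, that is, when $C$ is a triangle with base $[a,b]$.

If $\rho=1$, both indices are flat, and the formula for $g_1$ and its mirror image give (iii). If $\rho<1$, then $g_1$ has a finite positive limit at $1$. So $\beta_1=0$ and the index $1$ is a power. By symmetry the index $2$ is also a power, which is (i).

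\smallskip
\emph{Suppose that $t_0=\infty$.} Then $N_1(b)<1$, and Step 2 applies with $\ell=1$. So $F=y^kG_2(N_2)$ on $C$, with $G_2(w)=cw^{-k}g_2(w)$. By \eqref{ray}, $g_1(w)=cw^{k+\beta_2}$ on $(0,1)$.

Follow a ray $s>s_0$ up to the point where it leaves $C$. Then $N_2\to1$, and $F$ has a finite positive limit. So $g_2$ has a finite positive limit at $1$, and $\beta_2=0$. It follows that $G_2(N_2)=c\,n_1(s)^kh_1(s)$ is constant along each ray from $a$ in $C$. As $s\to\infty$, the values of $N_2$ on such a ray exhaust $(0,1)$. So $G_2$ is constant, and (i) holds. \qed

\section{Proofs of Sections \ref{secconv} and \ref{secex}}\label{appB}

We take $\mu=0$. A translation changes $|\theta|$ by a bounded amount, which does not affect the arguments. The set $\Theta_j=\{\theta:|\theta|\le j\}$ is compact for the distance $\|z-z'\|+\sup_\Sp|M-M'|$. Every smooth function on $\Sp$ belongs to a multiple of $\mathcal C-\mathcal C$, and the multiple can be chosen uniformly for the functions $\chi_v$.

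\subsection{Uniform convergence}

Let $\mathcal G=\{h/\|h\|_\infty^{1/5}:h\in\mathcal C-\mathcal C,\ h\neq0\}$, a class that contains the constant $1$.

\begin{lem}\label{lement}
The functions $f(V_\theta)h(U_\theta)$, with $\theta\in\Theta_j$, $h\in\mathcal G$ and $f\in\{\omega_\tau,\omega_\tau':\tau\in[0,1]\}$, form a uniformly bounded class. On this class, $P_n-P$ is $O_\Prob(v_n)$ uniformly, and the class is Donsker if $d\le4$. Moreover, $D_P$ is continuous on $\Theta_j$, and
\[
\sup_{\Theta_j}|D_{P_n}-D_P|=O_\Prob(v_n).
\]
\end{lem}

\begin{proof}
By Bronshtein's theorem \cite{Bron}, the logarithm of the $\eps$-covering number of $\mathcal C$ in supremum norm is $O(\eps^{-(d-1)/2})$. The map $h\mapsto h/\|h\|_\infty^{1/5}$ is H\"older of order $4/5$. So $\mathcal G$ has entropy $O(\eps^{-5(d-1)/8})$.

The elements of $\mathcal G$ are uniformly H\"older of order $4/5$ on $\Sp$. The functions $w\mapsto f(\log w)$ and their derivatives vanish faster than any power at $0$ and at $\infty$. Also $\|u(x)-u(x')\|\le2\|x-x'\|/\|x\|$. Hence $f(V_\theta)h(U_\theta)$ is, in supremum norm, H\"older in $z$ and Lipschitz in $(M,\tau,h)$. The whole class therefore has entropy $O(\eps^{-5(d-1)/8})$.

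For $d\le4$ the exponent is less than $2$, and the bracketing central limit theorem applies \cite[Section 2.5.2]{VW}. For $d\ge5$, apply Hoeffding's inequality on a $v_n$-net, whose log-cardinality is $O(v_n^{-d})$. Finally, the denominators $P[\omega_\tau(V_\theta)]$ are bounded below on $\Theta_j\times[0,1]$ by compactness. This gives the statements on $D$.
\end{proof}

If $D_P(\theta)=0$, then for each smooth $h$ there is a constant $c_h$ such that
\[
P\bigl[e^{-V_\theta^2+\tau V_\theta}(h(U_\theta)-c_h)\bigr]=0\qquad(0\le\tau\le1).
\]
By analyticity this holds for all complex $\tau$. Uniqueness of Fourier transforms gives $\E[h(U_\theta)\mid V_\theta]=c_h$. So the zeros of $D_P$ are exactly the representations of $X$.

\subsection{A local expansion}

For Lipschitz functions $\phi_n$ with uniformly bounded gradients, and $z_n\to0$, we have
\begin{equation}\label{shift}
\E[\phi_n(X-z_n)]=\E[\phi_n(X)]-\langle z_n,\E[\nabla\phi_n(X)]\rangle+o(\|z_n\|).
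\end{equation}
Indeed, if $f_X$ is the density of $X$, the difference of the two expectations is
\[
-\int_0^1\!\!\int\langle z_n,\nabla\phi_n(x)\rangle\,f_X(x+rz_n)\,dx\,dr,
\]
and translations are continuous in $L^1$.

Let $\theta_n=(z_n,M_n)\in\Theta_j$. Suppose that $z_n\to0$ and that $\delta_n=\log(M_n/N)\to0$ uniformly on $\supp U$. Put
\begin{gather*}
\ell_n=\E[\delta_n(U)],\qquad \sigma_n^2=\Var[\delta_n(U)],\\
a_0^n(\tau)=\E[\omega_\tau(T+\ell_n)],\qquad a_1^n(\tau)=\E[\omega'_\tau(T+\ell_n)].
\end{gather*}
Define $J_0$ as $J$, but without the projection, so that $J=\Pi J_0$.

\begin{lem}\label{lemexp}
Uniformly in $\tau$, the means $P[\omega_\tau(V_{\theta_n})]$ and $P[\omega'_\tau(V_{\theta_n})]$ differ from $a_0^n(\tau)$ and $a_1^n(\tau)$ by $O(\|z_n\|+\sigma_n^2)$. Moreover, there are $r_n,r_n'\to0$ in $L^2(\mathbb B)$ such that, in $\mathcal H$,
\begin{equation}\label{exp}
\Psi_P(\theta_n)=-J_0z_n+a_0^n\otimes r_n+a_1^n\otimes r_n'+O(\sigma_n^2)+o(\|z_n\|).
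\end{equation}
\end{lem}

\begin{proof}
Along a subsequence, $M_n$ converges to a gauge that equals $N$ on the cone over $\supp U$. Gradients of convex functions converge almost everywhere, and two Lipschitz functions have the same gradient almost everywhere on the set where they agree. So $\nabla M_n(X)\to\nabla N(X)$ almost surely along this subsequence. Since this applies to a further subsequence of any subsequence, $\E\|\nabla M_n(X)-\nabla N(X)\|\to0$.

Apply \eqref{shift} to $\phi_n(x)=f(\log M_n(x))h(u(x))$, where $f$ is $\omega_\tau$ or $\omega'_\tau$, and $h$ is $1$ or $k_v$. We have $\log M_n(X)=T+\delta_n(U)$, with $T$ independent of $U$. A Taylor expansion about $T+\ell_n$ gives
\[
\E[\phi_n(X)]=\E[f(T+\ell_n)]\,\E[h(U)]+\E[f'(T+\ell_n)]\,\E[(\delta_n(U)-\ell_n)h(U)]+O(\sigma_n^2).
\]
Taking $h=1$ gives the first assertion. Taking $h=k_v$ gives, uniformly in $(\tau,v)$,
\[
P[\omega_\tau(V_{\theta_n})k_v(U_{\theta_n})]=-J_0z_n(\tau,v)+a_1^n(\tau)r_n'(v)+O(\sigma_n^2)+o(\|z_n\|),
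\]
where $r_n'(v)=\E[(\delta_n(U)-\ell_n)k_v(U)]=O(\sigma_n)$. In particular, $r_n(v)=-m_P(\theta_n,0,k_v)$ is $O(\|z_n\|+\sigma_n)$. It remains to substitute into
\[
\Psi_P(\theta_n)(\tau,v)=P[\omega_\tau(V_{\theta_n})k_v(U_{\theta_n})]+P[\omega_\tau(V_{\theta_n})]\,r_n(v).\qedhere
\]
\end{proof}

\begin{lem}\label{leminj}
Assume [A1], [A2] and [A4]. For any scaling of $N$, the functions $a_0$ and $a_1$ are linearly independent, and $J$ is injective.
\end{lem}

\begin{proof}
Let $p$ be the density of $T$, and put
\[
b_0(\tau)=\E[e^{-T}\omega_\tau(T)],\qquad b_1(\tau)=\E[e^{-T}\omega_\tau'(T)].
\]
The functions $a_0,a_1,b_0,b_1$ are the pairings of $\omega_\tau$ with the distributions $p$, $-p'$, $e^{-t}p$ and $-(e^{-t}p)'$. By analyticity in $\tau$ and uniqueness of Fourier transforms, a linear relation among the four functions is also a relation among these distributions. In the variable $w=e^t$, such a relation is \eqref{pearson}. No density on $\R$ satisfies $p'=cp$, so $a_0$ and $a_1$ are independent.

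For a unit vector $e$ and a smooth function $h$ on $\Sp$, put
\[
K_e(h)=\Cov\bigl(\langle e,\nabla N(Y)\rangle,h(U)\bigr),\qquad L_e(h)=\E[\partial_e(h\circ u)(Y)].
\]
Homogeneity and independence give
\[
Je\,(\tau,v)=(\Pi b_1)(\tau)\,K_e(\chi_v)+(\Pi b_0)(\tau)\,L_e(\chi_v).
\]
The span of the $\chi_v$ is dense in $C^1(\Sp)$. By [A2], $\langle e,\nabla N(Y)\rangle$ is a nonconstant function of $U$, so $K_e\neq0$. If $W$ is not of Pearson type, then $\Pi b_0$ and $\Pi b_1$ are independent, and $Je\neq0$.

Now suppose that $\supp U$ contains no antipodal pair and that $Je=0$. Changing the sign of $e$ if necessary, we may assume that $-e\notin\supp U$.

If $\Pi b_0\neq0$, then $L_e$ is a multiple of $K_e$, so $|L_e(h)|\le C\,\E|h(U)|$. Let
\[
\zeta(x)=\frac{\|x\|-\langle e,x\rangle}{\|x\|+\langle e,x\rangle},\qquad\text{so that}\quad\partial_e\zeta=-\frac{2\zeta}{\|x\|}.
\]
Take $h=\zeta^m$ near $\supp U$. We get $2m\,\E[\zeta(Y)^m/\|Y\|]\le C\,\E[\zeta(Y)^m]$. This is false for large $m$, because $Y$ is bounded and $\zeta(Y)>0$ almost surely.

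So $\Pi b_0=0$, and then $\Pi b_1=0$. The first equality means that $e^{-t}p=cp+c'p'$, where necessarily $c'\neq0$. So $p$ is smooth and positive, and $(e^{-t}p)'$ contains the term $e^{-2t}p/c'$. It is therefore not a combination of $p$ and $p'$, which contradicts $\Pi b_1=0$.
\end{proof}

\begin{lem}\label{lemstab}
Assume [A1] to [A4]. If $\theta_n=(z_n,M_n)\in\Theta_j$ and $D_P(\theta_n)\to0$, then
\[
\|z_n\|=O(D_P(\theta_n)),\qquad \Var\bigl[\log(M_n/N)(U)\bigr]=o(D_P(\theta_n)).
\]
\end{lem}

\begin{proof}
It suffices to argue along convergent subsequences. The limit is a representation. By Theorem \ref{thmid}, its center is $0$ and its gauge is proportional to $N$ on $\supp U$. We replace $N$ by this gauge, which changes neither the assumptions nor the conclusion. Then $M_n\to N$ uniformly on all of $\Sp$. Write $D_n=D_P(\theta_n)$.

\smallskip
\emph{The center.} Project \eqref{exp} onto the orthogonal complement of $a_0^n$ and $a_1^n$. These projections converge to $\Pi$, because $a_0$ and $a_1$ are independent. Since $\Psi_P(\theta_n)=O(D_n)$ and $J$ is injective,
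\begin{equation}\label{zbound}
\|z_n\|=O(D_n+\sigma_n^2).
\end{equation}

\emph{The shape.} Let $G_\tau(\delta)=\E[\omega_\tau(T+\delta)]$. Since $a_0$ and $a_1$ are independent, we can fix $\tau$ such that $R=G_\tau/G_0$ has $R'(0)\neq0$. Write $\delta_n$ for $\delta_n(U)$. By the intermediate value theorem, there is $\lambda_n\to0$ with
\[
R(\lambda_n)=\E[G_\tau(\delta_n)]/\E[G_0(\delta_n)].
\]
We use the test function $h_n=M_n-e^{\lambda_n}N$. It lies in a fixed multiple of $\mathcal C-\mathcal C$ and tends to $0$ uniformly on $\Sp$. Its gradient is bounded and tends to $0$ almost everywhere. So \eqref{shift} gives
\[
m_P(\theta_n,\tau,h_n)=\frac{\E[G_\tau(\delta_n)h_n(U)]}{\E[G_\tau(\delta_n)]}+o(\|z_n\|),
\]
and the same holds with $0$ in place of $\tau$. The difference of the two main terms is
\[
\frac{\E\bigl[G_0(\delta_n)\,N(U)\,(R(\delta_n)-R(\lambda_n))\,(e^{\delta_n}-e^{\lambda_n})\bigr]}{\E[G_\tau(\delta_n)]}.
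\]
For large $n$ the integrand has constant sign, and its modulus is at least $c(\delta_n-\lambda_n)^2$. By the definition of $D_P$,
\[
\sigma_n^2\le C\|h_n\|_\infty^{1/5}D_n+o(\|z_n\|)=o(D_n+\|z_n\|).
\]
Together with \eqref{zbound}, this proves the lemma.
\end{proof}

Lemmas \ref{lemexp} and \ref{lemstab} hold for all deterministic sequences. Their bounds are therefore uniform near the limit sets, and they apply to random parameters that are bounded in probability.

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thmrate}]
Let $\theta_0=(0,N)$. By Lemma \ref{lement}, $D_{P_n}(\theta_0)=O_\Prob(v_n)$. Comparing with $\theta_0$ in \eqref{est} gives
\[
|\wh\theta_n|=O_\Prob(1),\qquad D_{P_n}(\wh\theta_n)=O_\Prob(v_n).
\]
By Lemma \ref{lement} again, $D_P(\wh\theta_n)=O_\Prob(v_n)$. Since $D_P$ is continuous on each compact set $\Theta_j$, the distance from $\wh\theta_n$ to the set of representations tends to $0$ in probability. Theorem \ref{thmid} now gives consistency. Under [A4], Lemma \ref{lemstab} gives the rates.
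\end{proof}

\begin{proof}[Proof of Theorem \ref{thmclt}]
Injectivity of $J$ is Lemma \ref{leminj}. By Theorem \ref{thmrate}, before rescaling, $\wh N_n/N$ is uniformly close on $\supp U$ to a constant that is bounded above and below in probability. The map $\ell\mapsto\E[\arctan(T+\ell)]$ is strictly increasing and vanishes at $0$. So, after the rescaling of Section \ref{seccorr}, $\wh N_n/N\to1$ uniformly on $\supp U$, in probability. The rescaling does not change the variance in Theorem \ref{thmrate}. We can thus apply Lemma \ref{lemexp}, with
\[
\wh\mu_n=O_\Prob(n^{-1/2}),\qquad\sigma_n^2=o_\Prob(n^{-1/2}).
\]

By Lemmas \ref{lement} and \ref{lemexp}, the two functions that define $\wh\Pi$ are within $O_\Prob(n^{-1/2})$ of $a_0^n$ and $a_1^n$. Hence $\wh\Pi\to\Pi$ in operator norm, and $\wh\Pi a_i^n=O_\Prob(n^{-1/2})$. For any random $z_n\to0$, equation \eqref{exp} then gives
\begin{equation}\label{final}
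\wh\Pi\,\Psi_P(z_n,\wh N_n)=-Jz_n+o_\Prob(\|z_n\|+n^{-1/2}).
\end{equation}
Take $z_n=\wh\mu_n+n^{-1/4}e_i$. Since $\Psi_{P_n}-\Psi_P=O_\Prob(n^{-1/2})$ uniformly on $\Theta_j$, we obtain $\wh J\to J$ in probability.

The functions $\omega_\tau(V_{\wh\theta_n})\chi_v(U_{\wh\theta_n})$ converge in $L^2(P)$ to their values at $\theta_0$, uniformly in $(\tau,v)$. Also $\Psi_P(\theta_0)=0$. Asymptotic equicontinuity of the Donsker class of Lemma \ref{lement} therefore gives
\[
\Psi_{P_n}(\wh\theta_n)-\Psi_P(\wh\theta_n)=\Psi_{P_n}(\theta_0)+o_\Prob(n^{-1/2}).
\]
Moreover,
\[
\Psi_{P_n}(\theta_0)(\tau,v)=P_n[\omega_\tau(T)k_v(U)]-a_0(\tau)\,m_{P_n}(\theta_0,0,k_v)+O_\Prob(n^{-1}).
\]
Both main terms are $O_\Prob(n^{-1/2})$, and $\Pi a_0=0$. Combining this with \eqref{final} at $z_n=\wh\mu_n$, we get
\[
\wh\Pi\,\Psi_{P_n}(\wh\theta_n)=-J\wh\mu_n+P_n[\psi]+o_\Prob(n^{-1/2}).
\]
Substitution into \eqref{onestep} yields
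\[
\overline\mu_n=(J^*J)^{-1}J^*P_n[\psi]+o_\Prob(n^{-1/2}).
\]
The function $\psi$ is bounded and $\E[\psi(X)]=0$, so the central limit theorem applies.

Finally, suppose that $\langle Je,\psi(X)\rangle=0$ almost surely. The Lipschitz function $\langle Je,\psi\rangle$ has zero gradient almost everywhere on its zero set. So $\|Je\|^2=\E[\partial_e\langle Je,\psi\rangle(X)]=0$, and $e=0$. Hence $\Sigma$ is positive definite.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proplow}]
For $\|z\|\le1$, consider the densities
\[
f_z(x)\propto e^{-\|x-z\|},\qquad \widetilde f_z(x)\propto e^{-\|x\|+\langle z,u(x)\rangle}.
\]
Both have the Euclidean gauge and Gamma noise. Their centers are $z$ and $0$. We have $f_z\propto\widetilde f_z\,e^{-\Delta}$, where
\[
0\le\Delta(x)=\|x-z\|-\|x\|+\langle z,u(x)\rangle\le\min\Bigl(2,\frac{\|z\|^2}{2\|x\|}\Bigr).
\]
Let $\rho=\int(f_z\widetilde f_z)^{1/2}$. With expectations taken under $\widetilde f_z$,
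\[
1-\rho^2=\frac{\Var[e^{-\Delta/2}]}{\E[e^{-\Delta}]}\le C\|z\|^4\,\E[\|X\|^{-2}]\le C'\|z\|^4,
\]
because $d\ge3$. The squared total variation distance between the laws of the $n$-samples is at most $1-\rho^{2n}\le C'n\|z\|^4$. Take $\|z\|=cn^{-1/4}$ with $c$ small.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{BP} D. Brazey and B. Portier, A new spherical mixture model for head detection in depth images, \emph{SIAM J. Imaging Sci.} 7 (2014).

\bibitem{Bron} E. M. Bronshtein, $\eps$-entropy of convex sets and functions, \emph{Siberian Math. J.} 17 (1976).

\bibitem{BW} D. J. Brown and M. H. Wegkamp, Weighted minimum mean-square distance from independence estimation, \emph{Econometrica} 70 (2002).

\bibitem{CG} J. Capitao-Miniconi and E. Gassiat, Deconvolution of spherical data corrupted with unknown noise, arXiv:2203.00654.

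\bibitem{Cher} V. Chernozhukov et al., Double/debiased machine learning for treatment and structural parameters, \emph{Econom. J.} 21 (2018).

\bibitem{DR} J. N. Darroch and D. Ratcliff, A characterization of the Dirichlet distribution, \emph{J. Amer. Statist. Assoc.} 66 (1971).

\bibitem{FOS} C. Fern\'andez, J. Osiewalski and M. F. J. Steel, Modeling and inference with $v$-spherical distributions, \emph{J. Amer. Statist. Assoc.} 90 (1995).

\bibitem{GP} A. Godichon-Baggioni and B. Portier, An averaged projected Robbins-Monro algorithm for estimating the parameters of a truncated spherical distribution, arXiv:1606.04276.

\bibitem{Immer} A. Immer et al., On the identifiability and estimation of causal location-scale noise models, \emph{Proc. ICML}, 2023.

\bibitem{Jarai} A. J\'arai, \emph{Regularity Properties of Functional Equations in Several Variables}, Springer, 2005.

\bibitem{Kamiya} H. Kamiya, Estimation of the shape of the density contours of star-shaped distributions, arXiv:1701.05994.

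\bibitem{KTK} H. Kamiya, A. Takemura and S. Kuriki, Star-shaped distributions and their generalizations, arXiv:math/0605600.

\bibitem{Lukacs} E. Lukacs, A characterization of the gamma distribution, \emph{Ann. Math. Statist.} 26 (1955).

\bibitem{Manski} C. F. Manski, Closest empirical distribution estimation, \emph{Econometrica} 51 (1983).

\bibitem{RB} F. Rad\'o and J. A. Baker, Pexider's equation and aggregation of allocations, \emph{Aequationes Math.} 32 (1987).

\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\bibitem{XS} M. Xu and R. J. Samworth, High-dimensional nonparametric density estimation via symmetry and shape constraints, arXiv:1903.06092.

\end{thebibliography}

\end{document}
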